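\documentclass{article}

\usepackage[left=2cm,right=2cm,top=1.5cm,bottom=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}

\begin{document}

\title{A short Lagrangian convergence proof for gradient-based\\ multi-objective bi-level optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad The algorithm gMOBA of Yang, Yao, Yin, Zeng and Zhang is a single-loop method for Multi-Objective Bi-Level Optimization (MOBLO), and their main theorem states that its limit points are Pareto stationary. Their proof, like later analyses of related methods, measures how well the iterates track the exact lower-level solution and the exact hypergradients. This requires Lipschitz estimates for each of these implicitly defined objects. We give a self-contained proof that needs no such estimate. It compares each iterate with the preceding one and sums the changes of the ordinary Lagrangian. The assumptions and the explicit step-size ratios of the original theorem are kept, and the step size for the linear systems no longer has to be small. A toy example shows that the dependence of our step-size condition on the two inner step sizes is necessary up to a constant.

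\medskip

\noindent\textbf{Keywords}\quad multi-objective, bi-level optimization, single-loop algorithm, Lagrangian, Pareto stationary

\section{Introduction}

This paper concerns the Multi-Objective Bi-Level Optimization (MOBLO) problem
\begin{equation}\label{MOBLO}
\begin{aligned}
\min_{x\in\X,\ y\in\R^{n_2}}\ & \big(F_1(x,y)+g_1(x),\ldots,F_m(x,y)+g_m(x)\big),\\
\mathrm{s.t.}\quad & y\in\underset{y'\in\R^{n_2}}{\mathrm{argmin}}\ f(x,y').
\end{aligned}
\end{equation}
Here $\X\subset\R^{n_1}$ is a nonempty closed convex set. Each upper-level (UL) objective is the sum of a smooth function $F_i$ and a convex function $g_i$. The lower-level (LL) objective $f$ is smooth and strongly convex in $y$, so that $f(x,\cdot)$ has a unique minimizer $y^*(x)$.

To evaluate the hypergradient, that is, the gradient of $\varphi_i(x):=F_i(x,y^*(x))$, one needs $y^*(x)$ and the solution $v_i^*(x)$ of a linear system. Yang et al.\ \cite{yang2024} proposed the algorithm gMOBA, which takes just one step towards each of them per iteration. Their main result \cite[Theorem 3.9]{yang2024} says that, for suitable constant step sizes, all limit points of the UL iterates are Pareto stationary. (Statement numbers refer to the arXiv version.)

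Their proof starts from Lipschitz estimates for $y^*$, $v_i^*$ and $\nabla\varphi_i$, quoted from \cite{ghadimi2018}. It bounds the hypergradient error by the tracking errors $\|y^k-y^*(x^k)\|$ and $\|v_i^k-v_i^*(x^k)\|$, and estimates each tracking error twice, first with $x$ frozen and then with $x$ moving. These bounds are combined in a Lyapunov inequality whose three coefficients must be made positive simultaneously. The passage to the limit uses subdifferential calculus and a stationarity criterion from \cite{tanabe2019}. Most of this work concerns objects that the algorithm never computes, which suggests a question:

{\it Can the convergence of gMOBA be proved by estimating only the quantities that it computes?}

\subsection{Main Contributions}

We answer this question affirmatively.
\begin{itemize}
\item We prove the theorem of \cite{yang2024} from a bound on $v_i^k$, two recursions for successive differences, and one inequality for the Lagrangian. No Lipschitz estimate for $y^*$, $v_i^*$ or $\nabla\varphi_i$ is used, and neither is a tracking or hypergradient error bound. Only one coefficient has to be positive. The map $y^*$ enters at the end, to interpret the limit.

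\item The proof gives an explicit step-size condition. It allows the step size $\eta$ of the linear systems to range over the same interval as the LL step size $\beta$, whereas the proof in \cite{yang2024} takes $\eta$ small relative to $\beta$.

\item We show by an example that the threshold on the UL step size must depend on $\beta$. This dependence is present in the proof of \cite{yang2024} but is not displayed in the statement there.
\end{itemize}

\subsection{Related Work}

{\bf Multi-Objective Optimization (MOO).}
The UL step of gMOBA is an inexact form of the proximal gradient step of Tanabe, Fukuda and Yamashita \cite{tanabe2019}, which extends multi-objective steepest descent \cite{fliege2000}. As in \cite{yang2024}, we obtain descent by testing the subproblem at the current point. We know of no proof of the gMOBA theorem other than the original one.

{\bf Bi-level Optimization (BLO).}
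For one smooth objective, the simultaneous update of all three variables is studied in \cite{dagreou2022}. Several later works refine the tracking argument. Dizon and Valkonen \cite{dizon2024} give an abstract version that covers proximal outer steps. Zhou et al.\ \cite{zhou2026} keep the error norms unsquared for as long as possible, and their recursion for the linear-system error is close to \eqref{dv} below. Ying, Wu and Liao \cite{ying2026} measure the errors by function values. These analyses treat a single objective, and they retain the regularity of the solution maps, the smoothness of the hyper-objective and a hypergradient error bound. These are the steps removed here. We also work with unsquared norms, and we close the estimates by a small-gain argument, a tool that Li et al.\ \cite{li2024} used to prove linear convergence in BLO.

{\bf Lagrangian Methods.}
It is well known that $v_i$ is a multiplier for the constraint $\nabla_yf=0$; see \cite{liu2023,gu2026} for BLO algorithms built on this fact. In design optimization, Hamdi and Griewank \cite{hamdi2010} coordinate simultaneous state, adjoint and design updates through a Lagrangian augmented by two weighted squared residuals. This is the closest precedent for our viewpoint. The idea of bounding dual increments by primal increments and descending on a Lagrangian comes from the analysis of nonconvex ADMM \cite{hong2016,wang2019}. What we add is the observation that these ideas give the whole theorem for gMOBA, with constraints and several nonsmooth objectives, and that no augmentation is needed.

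\section{Preliminaries}

We write $z=(x,y)$ and $\Z=\X\times\R^{n_2}$, and we put $\Delta u^k=u^{k+1}-u^k$ for any sequence $\{u^k\}$. Vector norms are Euclidean, and matrix norms are the induced ones. Differentiability on $\Z$ means differentiability on an open set containing $\Z$. The following is Assumption 2.1 of \cite{yang2024}, and it is in force from now on.

\begin{assumption}\label{Assump}\phantom{1}
\begin{enumerate}[(a)]
\item There is $\mu>0$ such that $f(x,\cdot)$ is $\mu$-strongly convex for every $x\in\X$.
\item The function $f$ is $C^2$, and $\nabla f$ and $\nabla^2f$ are Lipschitz on $\Z$.
\item Every $F_i$ is $C^1$ and bounded below on $\Z$, and $\nabla F_i$ is bounded and Lipschitz on $\Z$.
\item Every $g_i$ is convex and continuous on an open set containing $\X$.
\end{enumerate}
\end{assumption}

Let $C_{F_y}$ be a common bound for the $\|\nabla_yF_i\|$ on $\Z$. Let $L_{F_x}$, $L_{F_y}$, $L_{f_y}$, $L_{f_{xy}}$ and $L_{f_{yy}}$ be Lipschitz constants on $\Z$ for $\nabla_xF_i$, $\nabla_yF_i$, $\nabla_yf$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$, valid for all $i$. The step-size rule of \cite{yang2024} also involves the number
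\begin{equation}\label{Lv}
L_v=(\mu+L_{f_y})(\mu L_{F_y}+C_{F_y}L_{f_{yy}}).
\end{equation}

Problem \eqref{MOBLO} amounts to minimizing the functions $\Phi_i=\varphi_i+g_i$ over $\X$. Since $\nabla^2_{yy}f$ is invertible on $\Z$, the implicit function theorem, applied to $\nabla_yf=0$, extends $y^*$ to a $C^1$ solution of this equation near each point of $\X$. Hence $\varphi_i$ is differentiable. As $g_i$ is convex, $\Phi_i$ has finite one-sided directional derivatives $\Phi_i'(x;d)$ at every $x\in\X$.

\begin{definition}
A point $\bar x\in\X$ is Pareto stationary for \eqref{MOBLO} if
\[
\max_{i=1,\ldots,m}\Phi_i'(\bar x;x-\bar x)\ge0\qquad\text{for all }x\in\X.
\]
\end{definition}

This is the notion used in \cite{yang2024,tanabe2019}, with the constraint $x\in\X$ written explicitly.

\section{Gradient-based Multi-Objective Bilevel Algorithm}

\subsection{Algorithm Formulation}

Given step sizes $\alpha,\beta,\eta>0$ and initial points $x^0\in\X$ and $y^0,v_1^0,\ldots,v_m^0\in\R^{n_2}$, gMOBA \cite[Algorithm 1]{yang2024} computes
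\begin{align}
y^{k+1}&=y^k-\beta\nabla_yf(z^k),\label{yupdate}\\
v_i^{k+1}&=v_i^k-\eta\big(\nabla^2_{yy}f(z^k)v_i^k-\nabla_yF_i(z^k)\big),\qquad i=1,\ldots,m,\label{vupdate}\\
x^{k+1}&=\underset{x\in\X}{\mathrm{argmin}}\Big\{\max_{i=1,\ldots,m}h_i^k(x)+\frac1{2\alpha}\|x-x^k\|^2\Big\},\label{xupdate}
\end{align}
where
\[
h_i^k(x)=\langle d_i^k,x-x^k\rangle+g_i(x)-g_i(x^k),\qquad d_i^k=\nabla_xF_i(z^k)-\nabla^2_{xy}f(z^k)v_i^k.
\]

Consider the Lagrangian
\[
\Lag_i(z,v)=F_i(z)-\langle v,\nabla_yf(z)\rangle.
\]
Its partial gradients are exactly the three directions used by the algorithm:
\begin{equation}\label{partials}
\nabla_x\Lag_i(z^k,v_i^k)=d_i^k,\qquad
\nabla_y\Lag_i(z^k,v_i^k)=\frac{\Delta v_i^k}{\eta},\qquad
\nabla_v\Lag_i(z^k,\cdot)=-\nabla_yf(z^k)=\frac{\Delta y^k}{\beta}.
\end{equation}

\subsection{Convergence Analysis}

Throughout this subsection we assume
\begin{equation}\label{inner}
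0<\beta,\eta\le\frac{2}{\mu+L_{f_y}}.
\end{equation}
Fix a number $B>C_{F_y}/\mu$ and put
\[
M=L_{F_y}+BL_{f_{yy}},\qquad K=M+L_{F_x}+BL_{f_{xy}},\qquad \kappa=\frac{L_{f_y}}{\mu},\qquad \rho=\frac{(1+\kappa)M}{\mu}.
\]
When $\|v\|\le B$, the map $\nabla_y\Lag_i(\cdot,v)$ is $M$-Lipschitz on $\Z$, and $\nabla_z\Lag_i(\cdot,v)$ is $K$-Lipschitz on $\Z$.

\subsubsection{Preliminary Results on gMOBA}

The steps in $x$ control the steps in $y$, and together they control the steps in $v_i$.

\begin{lemma}\label{lem:steps}
For each $i$ and all sufficiently large $k$, we have $\|v_i^k\|\le B$ and
\begin{align}
\|\Delta y^{k+1}\|&\le(1-\beta\mu)\|\Delta y^k\|+\beta L_{f_y}\|\Delta x^k\|,\label{dy}\\
\|\Delta v_i^{k+1}\|&\le(1-\eta\mu)\|\Delta v_i^k\|+\eta M\|\Delta z^k\|.\label{dv}
\end{align}
\end{lemma}

\begin{proof}
We have $\mu I\preceq\nabla^2_{yy}f\preceq L_{f_y}I$, so \eqref{inner} gives $\|I-\tau\nabla^2_{yy}f\|\le1-\tau\mu$ for $\tau\in\{\beta,\eta\}$. Thus $\|v_i^{k+1}\|\le(1-\eta\mu)\|v_i^k\|+\eta C_{F_y}$, and $\limsup_k\|v_i^k\|\le C_{F_y}/\mu<B$.

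By the same matrix bound, the right side of \eqref{yupdate} is $(1-\beta\mu)$-Lipschitz in $y^k$, and that of \eqref{vupdate} is $(1-\eta\mu)$-Lipschitz in $v_i^k$. The former is $\beta L_{f_y}$-Lipschitz in $x^k$, and the latter is $\eta M$-Lipschitz in $z^k$ when $\|v_i^k\|\le B$. Subtracting two consecutive updates gives \eqref{dy} and \eqref{dv}.
\end{proof}

Our conclusions concern only the tail of the sequence. We therefore discard finitely many iterates and assume that Lemma \ref{lem:steps} holds for all $i$ and all $k\ge0$.

\subsubsection{Fundamental Descent Lemma}

We follow the values
\[
\Lambda_i^k=\Lag_i(z^k,v_i^k)+g_i(x^k).
\]
They need not decrease at each step, but their changes are bounded by a quadratic expression in the increments.

\begin{lemma}\label{lem:descent}
For all $i$ and $k$,
\begin{equation}\label{descent}
\Lambda_i^{k+1}-\Lambda_i^k\le-\frac1{2\alpha}\|\Delta x^k\|^2+\frac K2\|\Delta z^k\|^2
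+\frac1\eta\langle\Delta v_i^k,\Delta y^k\rangle+\frac1\beta\langle\Delta v_i^k,\Delta y^{k+1}\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Add the three relations
\begin{align*}
g_i(x^{k+1})-g_i(x^k)&\le-\langle d_i^k,\Delta x^k\rangle-\frac1{2\alpha}\|\Delta x^k\|^2,\\
\Lag_i(z^{k+1},v_i^k)-\Lag_i(z^k,v_i^k)&\le\langle d_i^k,\Delta x^k\rangle+\frac1\eta\langle\Delta v_i^k,\Delta y^k\rangle+\frac K2\|\Delta z^k\|^2,\\
\Lag_i(z^{k+1},v_i^{k+1})-\Lag_i(z^{k+1},v_i^k)&=\frac1\beta\langle\Delta v_i^k,\Delta y^{k+1}\rangle.
\end{align*}
The first holds because the objective in \eqref{xupdate} vanishes at $x^k$. The other two follow from \eqref{partials}, since $\Lag_i(\cdot,v_i^k)$ has a $K$-Lipschitz gradient on the convex set $\Z$ and $\Lag_i$ is affine in $v$.
\end{proof}

After summation, Lemma \ref{lem:steps} lets the negative term in \eqref{descent} absorb the others.

\begin{proposition}\label{prop:sum}
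Suppose that
\begin{equation}\label{stepsize}
\delta:=\frac1{2\alpha}-\frac K2(1+\kappa^2)-\kappa\rho\Big(\frac1\beta+\frac1\eta\Big)>0.
\end{equation}
If $\{x^k\}$ has a limit point, then $\{\Delta x^k\}$, $\{\Delta y^k\}$ and all $\{\Delta v_i^k\}$ are square summable.
\end{proposition}

\begin{proof}
Fix $i$ and set
\[
X_N=\Big(\sum_{k=0}^{N-1}\|\Delta x^k\|^2\Big)^{1/2},\qquad
Y_N=\Big(\sum_{k=0}^{N}\|\Delta y^k\|^2\Big)^{1/2},\qquad
V_N=\Big(\sum_{k=0}^{N}\|\Delta v_i^k\|^2\Big)^{1/2}.
\]
By \eqref{dy}, \eqref{dv} and the triangle inequality in $\ell^2$,
\[
Y_N\le\|\Delta y^0\|+(1-\beta\mu)Y_N+\beta L_{f_y}X_N,\qquad
V_N\le\|\Delta v_i^0\|+(1-\eta\mu)V_N+\eta M(X_N+Y_N).
\]
Hence, with implied constants independent of $N$,
\begin{equation}\label{gains}
Y_N\le\kappa X_N+O(1),\qquad V_N\le\rho X_N+O(1).
\end{equation}
Sum \eqref{descent} over $k<N$, and apply the Cauchy--Schwarz inequality and then \eqref{gains}:
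\[
\Lambda_i^N\le\Lambda_i^0-\frac{X_N^2}{2\alpha}+\frac K2\big(X_N^2+Y_N^2\big)+\Big(\frac1\beta+\frac1\eta\Big)V_NY_N
\le-\delta X_N^2+O(X_N+1).
\]
On the other hand,
\[
\Lambda_i^N=F_i(z^N)+g_i(x^N)+\frac1\beta\langle v_i^N,\Delta y^N\rangle\ge\inf_{\Z}F_i+g_i(x^N)-\frac B\beta Y_N.
\]
Using \eqref{gains} once more, we obtain $\delta X_N^2+g_i(x^N)\le O(X_N+1)$. Along a convergent subsequence of $\{x^N\}$ the values $g_i(x^N)$ are bounded, so $X_N$ is bounded along it. Being nondecreasing, the whole sequence $X_N$ is bounded. By \eqref{gains}, so are $Y_N$ and $V_N$.
\end{proof}

\begin{remark}
The limit point is needed in Proposition \ref{prop:sum} because Assumption \ref{Assump} does not bound $g_i$ from below. For $m=1$, $\X=\R$, $F_1=0$, $g_1(x)=x$ and $f=y^2/2$, we have $\Delta x^k=-\alpha$ for every $k$. The telescoping step in \cite{yang2024} needs the same proviso.
\end{remark}

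\subsubsection{Convergence Towards Pareto Stationarity}

We now prove \cite[Theorem 3.9]{yang2024}. The step size $\beta$ is fixed before $c_\alpha$, as it is in the original proof; Section \ref{sec:example} shows that the statement is false in the other order.

\begin{theorem}\label{mainthm}
Let Assumption \ref{Assump} hold and let $0<\beta\le2/(\mu+L_{f_y})$. There are $c_\alpha,c_\eta>0$, independent of the initial points, such that whenever
\begin{equation}\label{original}
0<\eta\le c_\eta,\qquad 0<\alpha\le\min\Big\{c_\alpha,\ \frac{\mu}{4L_{f_y}^2}\eta,\ \frac{\mu^7}{16L_v^2}\eta\Big\},
\end{equation}
every limit point of the gMOBA sequence $\{x^k\}$ is Pareto stationary for \eqref{MOBLO}. One may take $c_\eta=2/(\mu+L_{f_y})$. More generally, the conclusion holds whenever \eqref{inner} and \eqref{stepsize} hold.
\end{theorem}

If $L_v=0$, the last entry of the minimum is read as $+\infty$.

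\begin{proof}
Assume first \eqref{inner} and \eqref{stepsize}. Let $x^k\to\bar x$ along a subsequence. Refining it, we may assume that $v_i^k\to\bar v_i$ for every $i$. All limits below are taken along this subsequence. Put $\bar y=y^*(\bar x)$ and $\bar z=(\bar x,\bar y)$.

Proposition \ref{prop:sum} and \eqref{partials} give $x^{k+1}\to\bar x$, $\nabla_yf(z^k)\to0$ and $\nabla_y\Lag_i(z^k,v_i^k)\to0$. By strong convexity and $\nabla_yf(\bar z)=0$,
\[
\mu\|y^k-\bar y\|\le\|\nabla_yf(x^k,y^k)-\nabla_yf(x^k,\bar y)\|\to0.
\]
Hence $z^k\to\bar z$ and $\nabla_y\Lag_i(\bar z,\bar v_i)=0$. The chain rule, applied to the identity $\varphi_i(x)=\Lag_i\big((x,y^*(x)),\bar v_i\big)$, therefore yields
\[
\nabla\varphi_i(\bar x)=\nabla_x\Lag_i(\bar z,\bar v_i)=\lim d_i^k.
\]
For any $x\in\X$, the update \eqref{xupdate} gives $\max_ih_i^k(x^{k+1})\le\max_ih_i^k(x)+\frac1{2\alpha}\|x-x^k\|^2$. The left side tends to $0$ by continuity of the $g_i$, so
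\[
0\le\max_i\big\{\langle\nabla\varphi_i(\bar x),x-\bar x\rangle+g_i(x)-g_i(\bar x)\big\}+\frac1{2\alpha}\|x-\bar x\|^2.
\]
Replace $x$ by $\bar x+t(x-\bar x)$, divide by $t$, and let $t\downarrow0$. This gives $\max_i\Phi_i'(\bar x;x-\bar x)\ge0$, so $\bar x$ is Pareto stationary.

It remains to choose the constants so that \eqref{original} implies \eqref{inner} and \eqref{stepsize}. Let $P=\max\{L_{f_y},2L_v/\mu^3\}$. As $B\downarrow C_{F_y}/\mu$, we have $\rho\to L_v/\mu^3<P$ by \eqref{Lv}, so we can fix $B$ with $\rho\le P$. Take
\[
c_\eta=\frac2{\mu+L_{f_y}},\qquad c_\alpha=\Big(1+2K(1+\kappa^2)+\frac{4\kappa\rho}{\beta}\Big)^{-1}.
\]
The bound on $\alpha$ in \eqref{original} reads $\alpha\le\min\{c_\alpha,\mu\eta/(4P^2)\}$. It implies
\[
\frac1{4\alpha}>\frac K2(1+\kappa^2)+\frac{\kappa\rho}\beta
\qquad\text{and}\qquad
\frac1{4\alpha}\ge\frac{P^2}{\mu\eta}\ge\frac{\kappa\rho}\eta,
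\]
and the sum of these two inequalities is \eqref{stepsize}.
\end{proof}

\section{A Toy Example}\label{sec:example}

This section is not used in the proof of Theorem \ref{mainthm}. It shows that a bound on $\alpha(1/\beta+1/\eta)$, as in \eqref{stepsize}, cannot be avoided. Take $m=n_1=n_2=1$, $\X=[-1,1]$, $g_1=0$ and
\[
f(x,y)=\tfrac12(y-x)^2,\qquad F_1(x,y)=-\tfrac12x^2+\psi(y),\qquad
\psi(y)=\begin{cases}y^2,&|y|\le1,\\ 2|y|-1,&|y|>1.\end{cases}
\]
Assumption \ref{Assump} holds. Since $y^*(x)=x$ and $\Phi_1(x)=x^2/2$ on $\X$, the only stationary point is $0$.

\begin{proposition}\label{prop:example}
In this example, for all $\beta,\eta\in(0,1)$ there are a step size $0<\alpha<(1/\beta+1/\eta)^{-1}$ and initial points for which $\{x^k\}$ has a nonzero limit point.
\end{proposition}

\begin{proof}
Any solution of the linear recursion
\begin{equation}\label{linear}
\Delta x^k=\alpha(x^k-v^k),\qquad \Delta y^k=\beta(x^k-y^k),\qquad \Delta v^k=\eta(2y^k-v^k)
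\end{equation}
with $|x^k|,|y^k|<1$ for all $k$ is a gMOBA sequence. The coefficient matrix $A$ of the right-hand sides has characteristic polynomial
\[
p(w)=w^3+(\beta+\eta-\alpha)w^2+(\beta\eta-\alpha\beta-\alpha\eta)w+\alpha\beta\eta.
\]
Put $t=\beta\eta-\alpha(\beta+\eta+\beta\eta)$ and $c=\beta+\eta-\alpha-t$. As a function of $\alpha$, the quantity $tc-\alpha\beta\eta$ is positive at $0$. It is negative at $\alpha_0=(1+1/\beta+1/\eta)^{-1}$, where $t=0$. Choose $\alpha\in(0,\alpha_0)$ at which it vanishes. Then $0<t<1$ and
\[
p(w)=(w^2+tw+t)(w+c).
\]
The quadratic factor has the nonreal root $w=e^{\mathrm{i}\theta}-1$, where $\cos\theta=1-t/2$. A corresponding eigenvector of $A$ is
\[
u=\Big(1,\ \frac{\beta}{w+\beta},\ \frac{2\beta\eta}{(w+\beta)(w+\eta)}\Big).
\]
Thus $(x^k,y^k,v^k)=\varepsilon\,\mathrm{Re}(e^{\mathrm{i}k\theta}u)$ solves \eqref{linear}, and it is a gMOBA sequence for small $\varepsilon>0$. The powers of $e^{\mathrm{i}\theta}$ have a subsequence converging to $1$, so $\varepsilon$ is a limit point of $x^k=\varepsilon\cos k\theta$.
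\end{proof}

The step size in Proposition \ref{prop:example} satisfies $\alpha<\beta$. If $c_\alpha$ and $c_\eta$ were independent of $\beta$, we could fix $\eta<\min\{1,c_\eta\}$ and then take $\beta$ so small that this $\alpha$ satisfies \eqref{original}, while the conclusion fails. The order of the quantifiers in Theorem \ref{mainthm} is therefore necessary.

\section{Conclusion}

The Pareto stationarity theorem for gMOBA follows from two properties of the iteration. The updates of $y$ and $v_i$ are contractions, so their increments are controlled in $\ell^2$ by those of $x$. The three update directions are the partial gradients of a Lagrangian, whose changes are consequently bounded by a quadratic expression in the same increments. Together these properties replace the regularity and tracking estimates of the original analysis.

\end{document}
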